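# Optimal Slices Collapse Sliced Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced Stein variational gradient descent (S-SVGD) was designed to prevent variance collapse in high dimensions, and its justification asks for slices that maximize a discrepancy. We study what happens to finitely many particles when the slices do maximize it. The optimization turns out to reverse the repulsive force. For every well-conditioned log-concave target and every initialization, the long-run total variance of $N$ particles in dimension $D>N$ is bounded independently of $D$. On the standard Gaussian in high dimension, the variance per coordinate converges to exactly $(N-1)/D$. We then restrict the slices to a trust region measured on the particles. The restricted discrepancy remains valid, and its particle flow keeps a variance per coordinate that is bounded below uniformly in $N$ and $D$.

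## 1 Introduction

Particle methods approximate a distribution by a finite set of points, and the spread of these points is used as an estimate of uncertainty. Stein variational gradient descent (SVGD; Liu & Wang, 2016) maintains this spread with a kernel repulsion, which weakens as the dimension grows (Zhuo et al., 2018; Ba et al., 2022). Gong et al. (2021a) proposed S-SVGD as a remedy. It moves each coordinate using a kernel on a one-dimensional projection, or *slice*, of the particles.

Two claims support S-SVGD. The first is theoretical: the underlying discrepancy, maxSKSD, is valid when the slices are optimal. The second is empirical: the algorithm keeps its variance in high dimensions. The experiments, however, only approximate the optimal slices, and in the Gaussian experiment the slices are updated sparingly to limit overfitting. This leaves a basic question: *does S-SVGD keep its variance when its slices are optimal?* We show that it does not, and we give a slice rule for which both claims can be proved. Our contributions are the following.

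- We bound the long-run spread of S-SVGD, under any slice rule, by a term of order $1/D$ plus a multiple of the error made in optimizing the slices (Theorem 1). In high dimensions, variance survives only if this optimization fails.
- We introduce *trust-region slices*. They give a valid discrepancy (Theorem 2), and their particle flow does not collapse for any $N\ge2$ and any $D$ (Theorem 3).
- We solve the Gaussian benchmark of Gong et al. (2021a) with optimal slices in high dimension (Theorem 4).

## 2 Background

### 2.1 Sliced kernelized Stein discrepancy

Let $p\propto e^{-V}$ be a density on $\mathbb R^D$ with score $s=-\nabla V$. Let $k(t,t')=e^{-(t-t')^2/2h^2}$ be the RBF kernel on $\mathbb R$, with reproducing kernel Hilbert space $\mathcal H$. For a distribution $q$, a coordinate $d$ and a unit vector $g$, put $a=g^Te_d$ and
$$\phi_{d,g}=\mathbb E_q\big[s_d(x)k(g^Tx,\cdot)+a\,\partial_1k(g^Tx,\cdot)\big],\qquad J_d(g)=\|\phi_{d,g}\|_{\mathcal H}^2 .\tag{1}$$
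The two terms of $\phi_{d,g}$ are the drift and the repulsive force. With $J_d^*=\max_{\|g\|=1}J_d(g)$, the maxSKSD is $\sum_dJ_d^*$.

### 2.2 Sliced Stein variational gradient descent

Let $q$ be the empirical distribution of particles $x_1,\dots,x_N$, with $N\ge2$, and write $\hat{\mathbb E}$ for averages over them. One step of S-SVGD selects slices $g_1,\dots,g_D$ and sets
$$x_{id}^+=x_{id}+\epsilon\,\phi_{d,g_d}(g_d^Tx_i).\tag{2}$$
The slices are *optimal* if $J_d(g_d)=J_d^*$ for every $d$. This is the choice prescribed in Algorithm 2 of Gong et al. (2021a). We track the average variance and the optimization gap,
$$\mathrm{Var}=\frac1D\hat{\mathbb E}\|x-\hat{\mathbb E}x\|^2,\qquad \Gamma=\frac1D\sum_d\big(J_d^*-J_d(g_d)\big),$$
and use a subscript $l$ for their values at step $l$.

Unless stated otherwise, the bandwidth may depend on the coordinate, the step and the whole history. It is held fixed while the slice is optimized.

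## 3 The Choice of Slices

We begin with the intuition. Let $P$ be the orthogonal projection onto the span of the centred particles, and let $\eta_d=P_{dd}$. Since $\sum_d\eta_d\le N-1$, most $\eta_d$ are small when $D\gg N$. Consider the *reflected slice*
$$g=e_d-2Pe_d .$$
It is a unit vector with $g^Te_d=1-2\eta_d\approx1$. Yet on the centred particles $g^Tx=-x_d$, so the kernel sees them in reverse order and the repulsive force pulls them together. The discrepancy favours such slices, because the two terms in (1) now add up instead of cancelling.

### 3.1 Optimal slices

Our assumptions are listed in Appendix A. Assumption 1 says that the score is $L$-Lipschitz and places a mode at the origin. Assumption 2 is dissipativity with constants $m$ and $B$, and Assumption 3 is its coordinatewise form.

**Theorem 1 (Collapse).** *Let $D>N$ and $0<\epsilon\le1/L$, and let all bandwidths lie in $[h_-,h_+]\subset(0,\infty)$. Run (2) from any particles with any slices, and put $\bar\Gamma=\limsup_l\Gamma_l$. There is $C=C(m,L,h_-,h_+)$ such that the following hold.*

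*(a) Under Assumptions 1 and 2,*
$$\limsup_{l\to\infty}\mathrm{Var}_l\le\limsup_{l\to\infty}\frac1D\hat{\mathbb E}_l\|x\|^2\le C\Big(\frac{N^2+B}{D}+N\bar\Gamma\Big).$$

*(b) Under Assumptions 1 and 3,*
$$\limsup_{T\to\infty}\frac1T\sum_{l<T}\frac1D\sum_d\hat{\mathbb E}_l\min(x_d^2,1)\le C\Big(\frac{N+B}{D}+\bar\Gamma\Big).$$

Taking $B=\bar\Gamma=0$ in (a) answers our question.

**Corollary 1.1.** *If $p$ is $m$-strongly log-concave with $L$-Lipschitz score and the slices are optimal, then $\limsup_l\mathrm{Var}_l\le CN^2/D$.*

For comparison, the average variance of $p$ is at least $1/L$. Part (b) locates the onset of collapse at $D\asymp N$ for product targets. It also applies to every approximate optimizer. When $D\gg N+B$, a slice rule can keep the particles spread out only by missing the maximum by a constant per coordinate on average.

### 3.2 Trust-region slices

Confining $g_d$ to a small Euclidean ball around $e_d$ does not prevent collapse, because most reflected slices lie in that ball (Remark 1). The constraint should instead be measured on the particles.

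Let $x,x'$ be independent draws from $q$. For particles, let them be a uniformly chosen ordered pair with distinct indices. Let $M_d$ be the largest number with $\Pr(|x_d-x_d'|\ge M_d)\ge1/2$, which is the median gap in coordinate $d$. Define
$$\mathcal T_d=\Big\{g\in\mathbb S^{D-1}:\ g^Te_d\ge\tfrac12,\quad \mathbb E\big[((g-e_d)^T(x-x'))^2\big]\le M_d^2/50\Big\}.$$

**Theorem 2 (Validity).** *Suppose that Assumption 1 holds, and that $q$ has a density with $\mathbb E_qe^{c\|x\|}<\infty$ for some $c>0$. Then $\sum_d\max_{g\in\mathcal T_d}J_d(g)=0$ if and only if $q=p$.*

We analyse the particles in continuous time, with a fixed bandwidth $h$. A *trust-region flow* is a locally absolutely continuous path with the following property. At almost every time and for each $d$, the vector $(\dot x_{id})_{i\le N}$ is a convex combination of the vectors $(\phi_{d,g}(g^Tx_i))_{i\le N}$ with $g\in\mathcal T_d$. Convex combinations allow for rapid switching between maximizers as $\epsilon\to0$. The fixed choice $g_d=e_d$ is also covered.

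**Theorem 3 (No collapse).** *Suppose that Assumption 1 holds. For all $N\ge2$ and $D\ge1$, every trust-region flow that starts with all $M_d>0$ satisfies*
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathrm{Var}_l\,dl\ \ge\ \min\Big\{\frac{h^2}{10^4},\frac1{50L}\Big\}.$$

No convexity or independence structure is required of the target. For $h\gtrsim L^{-1/2}$, the bound has the order $1/L$ of the variance of a well-conditioned target.

## 4 The Gaussian Benchmark

Gong et al. (2021a, Figure 2) fix $N$, increase $D$, and estimate the variance of a standard Gaussian from a Gaussian initialization. With optimal slices, the outcome for large $D$ can be computed exactly.

**Theorem 4 (Exact limit).** *Let $p=\mathcal N(0,I_D)$. Fix $N\ge2$ and $h_+>0$. There is $\epsilon_0(N,h_+)>0$ with the following property. Fix $\epsilon\in(0,\epsilon_0]$, $\mu\in\mathbb R$ and $\sigma>0$, and draw the initial entries $x_{id}$ independently from $\mathcal N(\mu,\sigma^2)$. With probability tending to one as $D\to\infty$, for every choice of bandwidths in $(0,h_+]$ and of optimal slices, the particles converge to a regular simplex centred at the origin, and*
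$$\lim_{l\to\infty}\mathrm{Var}_l=\frac{N-1}{D}.$$

The limiting covariance is a projection of rank $N-1$. The particles thus have the correct variance in $N-1$ directions and none in the others. This happens even when they start as exact samples from $p$. The proof shows that all limiting entries are smaller than one, so the order $N/D$ in Theorem 1(b) is sharp.

**Bandwidth choice.** The limit does not depend on the bandwidths, and they need no lower bound. The theorem therefore covers a capped median heuristic computed from the previous slice.

**Gradient-trained slices.** Near the collapsed state, local ascent from $e_d$ already finds the optimal slice (Remark 2). That state is therefore attracting without any global optimization.

## 5 Related Work

**Sliced Stein methods.** Gong et al. (2021a, Appendix J.1) mention overfitting of the slices as a practical concern, without analysing it. Gong et al. (2021b) use analyticity to show that random slices suffice for validity, and Theorem 2 borrows this idea. Liu et al. (2022) observe that implementations of S-SVGD can overestimate variance. These experiments use approximate slices, so our results do not contradict them. Hess-Childs et al. (2026) study flows that average over projections. We know of no earlier upper or lower bound on the long-run variance of S-SVGD.

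**Variance collapse.** For SVGD, Zhuo et al. (2018) study the decay of the repulsive force. Ba et al. (2022) compute the equilibrium variance on Gaussian targets, assuming that the converged particles are nearly orthogonal. Priser et al. (2024) avoid collapse by adding noise. The mechanism here is different: the kernel is one-dimensional, and Theorem 3 shows that it is not the cause. Our results concern whole trajectories and assume nothing about their limits.

**Projection pursuit and Gaussian flows.** That optimized projections can overfit a sample when $D\gg N$ is known in projection pursuit (Bickel et al., 2018). Low-rank equilibria like that of Theorem 4 occur for Gaussian particle flows (Galy-Fajou et al., 2021). The Lyapunov function in Appendix D is the Gaussian relative entropy familiar from that setting.

## 6 Conclusion

Maximizing over all slices makes S-SVGD collapse in high dimensions. Maximizing over a trust region retains both validity and a dimension-free amount of variance.

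Three questions remain. We do not know whether $N^2$ can be replaced by $N$ in Theorem 1(a). Theorem 4 keeps $N$ fixed, and the exact limit for $D\asymp N$ is open. Theorem 3 is a constant-factor guarantee in continuous time, and the practical accuracy of trust-region slices has yet to be tested.

## A Definitions and Assumptions

**Assumption 1 (Smoothness).** The score is $L$-Lipschitz, and $V$ attains its minimum at $0$.

**Assumption 2 (Dissipativity).** For some $m>0$ and $B\ge0$, we have $-x^Ts(x)\ge m\|x\|^2-B$ for all $x$.

**Assumption 3 (Coordinatewise dissipativity).** For some $m>0$ and $B\ge0$, the functions $b_d(x)=(mx_d^2+x_ds_d(x))_+$ satisfy $\sum_db_d(x)\le B$ for all $x$.

Strongly log-concave targets satisfy Assumption 2 with $B=0$. Those that are products satisfy Assumption 3 with $B=0$. If $\|\nabla V(x)-x\|\le b$ everywhere, Assumption 3 holds with $m=1/2$ and $B=b^2/2$. This includes multimodal Gaussian mixtures.

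**Notation.** On $\mathbb R^N$ we use $\langle u,v\rangle=\frac1N\sum_iu_iv_i$, with norm $|u|$. We write $\bar u$ for the mean of the entries and $\tilde u=u-\bar u\mathbf 1$. The *columns* are
$$x^d=(x_{id})_i,\qquad y^d=\tilde x^d,\qquad s^d=(s_d(x_i))_i,\qquad v^d(g)=(\phi_{d,g}(g^Tx_i))_i .$$
The energy is $\mathcal E=\hat{\mathbb E}V-V(0)\ge0$. When one coordinate is under discussion, $h$ is its current bandwidth. From (1),
$$\phi_{d,g}(t)=\frac1N\sum_j\Big(s^d_j+\frac{a u_j}{h}\Big)e^{-u_j^2/2},\qquad u_j=\frac{t-g^Tx_j}{h}.\tag{3}$$
The functions $k(t,\cdot)$ and $h\,\partial_1k(t,\cdot)$ are orthonormal in $\mathcal H$. Hence, by Bessel's inequality,
$$f(t)^2+h^2f'(t)^2\le\|f\|_{\mathcal H}^2\qquad(f\in\mathcal H,\ t\in\mathbb R).\tag{4}$$

## B Optimal Slices

### B.1 Descent and reflection

**Lemma 1 (Descent).** *For every unit vector $g$,*
$$2\langle s^d,v^d(g)\rangle-|v^d(g)|^2\ge J_d(g)-h^{-2}.$$

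*Proof.* Write $\phi=\phi_{d,g}$ and $J=J_d(g)$. The reproducing property gives $J=\langle s^d,v^d\rangle+a\,\hat{\mathbb E}\phi'(g^Tx)$. By (4),
$$2a\phi'\le h^{-2}+h^2\phi'^2\le h^{-2}+J-\phi^2.$$
Average this over the projected particles and substitute. ∎

Put $\Delta_d=J_d^*-h^{-2}$. By $L$-smoothness, $\epsilon\le1/L$ and Lemma 1,
$$\mathcal E^+\le\mathcal E-\frac\epsilon2\sum_d\big(2\langle s^d,v^d\rangle-|v^d|^2\big)\le\mathcal E-\frac\epsilon2\Big(\sum_d\Delta_d-D\Gamma\Big).\tag{5}$$
It remains to bound $\Delta_d$ from below.

**Lemma 2 (Reflection).** *Let $D>N$, $\beta\in[0,1]$ and $z=\beta^2x_d^2/2h^2$. Then*
$$h\sqrt{J_d^*}-1\ \ge\ \hat{\mathbb E}\big[-\beta x_ds_d(x)e^{-z}-3(1-e^{-z})\big]-2\eta_d .$$

*Proof.* The vector $e_d-(1+\beta)Pe_d$ has squared norm $1-\eta_d+\beta^2\eta_d\le1$. Since $D>N$, we can add a vector orthogonal to $e_d$ and to the range of $P$ to obtain a unit vector $g$. It satisfies
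$$a=1-(1+\beta)\eta_d,\qquad g^Tx_i=t_0-\beta x_{id},$$
with $t_0$ independent of $i$. Pairing $\phi_{d,g}$ with the unit vector $h\,\partial_1k(t_0,\cdot)$ gives
$$h\sqrt{J_d^*}\ge h^2\phi_{d,g}'(t_0)=\hat{\mathbb E}\big[-\beta x_ds_d(x)e^{-z}+a(1-2z)e^{-z}\big].$$
We have $|1-a|\le2\eta_d$ and $|(1-2z)e^{-z}|\le1$. Also $(1-2z)e^{-z}\ge1-3(1-e^{-z})$, because $ze^{-z}\le1-e^{-z}$. The claim follows. ∎

Let $w_d=|x^d|^2+|s^d|^2/L^2$. Call $d$ *good* if $-\langle x^d,s^d\rangle\ge mw_d/4$.

**Lemma 3.** *Let $D>N$ and $0<h\le h_+$. There is $c=c(m,L,h_+)>0$ such that*
$$\Delta_d\ge\frac cN\,w_d\,\mathbf 1\{d\text{ good}\}-\frac{8\eta_d}{h^2}.$$

*Proof.* Put $u=h\sqrt{J_d^*}-1$, so that $h^2\Delta_d=2u+u^2$. Lemma 2 with $\beta=0$ gives $u\ge-2\eta_d$. This settles the case where $d$ is not good.

Let $d$ be good and write $w=w_d$. We use $1-e^{-z}\le\min(z,\sqrt z)$ and $\max_i|s_i^d|\le L\sqrt{Nw}$ in Lemma 2 to get
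$$u\ge\frac{\beta mw}4-\frac{\beta^2w}{h^2}\Big(Lh\sqrt{Nw}+\frac32\Big)-2\eta_d .$$
Take $\beta=c'h^2/(1+h\sqrt{Nw})$, where $c'\le h_+^{-2}$ and $c'\max(L,3/2)\le m/8$. Then $u\ge G-2\eta_d$ with $G=\beta mw/8$. Since $\eta_d\le1$,
$$h^2\Delta_d\ge2G-4\eta_d+(G-2\eta_d)_+^2\ge2G+G^2/2-8\eta_d .$$
If $Nh^2w\le1$, then $G\ge ch^2w$. Otherwise $G^2\ge ch^2w/N$. ∎

### B.2 Proof of Theorem 1

Here $c,C>0$ depend only on $m,L,h_\pm$.

*Part (a).* Let $\mu_2=\hat{\mathbb E}\|x\|^2$. Since $s(0)=0$, we have $\sum_dw_d\le2\mu_2$. Assumption 2 gives $-\sum_d\langle x^d,s^d\rangle\ge m\mu_2-B$. The coordinates that are not good contribute at most $m\mu_2/2$ to this sum, and a good coordinate contributes at most $Lw_d/2$. Therefore
$$\sum_{d\text{ good}}w_d\ge(m\mu_2-2B)/L.$$
Combining Lemma 3, $\sum_d\eta_d<N$, $\mathcal E\le L\mu_2/2$ and (5), we obtain
$$\mathcal E^+\le(1-c\epsilon/N)\,\mathcal E+C\epsilon\,(N+B/N+D\Gamma),$$
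where we may take $c\le L$. Hence $\limsup_l\mathcal E_l\le C(N^2+B+ND\bar\Gamma)$. Finally,
$$V(x)-V(0)\ge V(x)-V(x/2)\ge\int_{1/2}^1\Big(mr\|x\|^2-\frac Br\Big)dr\ge\frac{3m}8\|x\|^2-B,$$
which converts the bound on $\mathcal E$ into the stated bound on $\mu_2$.

*Part (b).* Insert $-x_ds_d\ge mx_d^2-b_d$ in Lemma 2. Average over $\beta\in[0,\beta_0]$, where $\beta_0=\min(1,mh^2/4)$. With $z_0=\beta_0^2x_d^2/2h^2$,
$$\frac1{\beta_0}\int_0^{\beta_0}m\beta x_d^2e^{-z}\,d\beta=\frac{mh^2}{\beta_0}(1-e^{-z_0})\ge4(1-e^{-z_0}).$$
Thus $h\sqrt{J_d^*}-1\ge\hat{\mathbb E}[1-e^{-z_0}-b_d]-2\eta_d$. Since $h^2\Delta_d\ge2(h\sqrt{J_d^*}-1)$,
$$\Delta_d\ge c\,\hat{\mathbb E}\min(x_d^2,1)-C\big(\eta_d+\hat{\mathbb E}b_d\big).\tag{6}$$
Substitute this in (5), sum over $l<T$, use $\mathcal E_T\ge0$, and divide by $\epsilon DT$. ∎

**Remark 1 (Euclidean constraints).** Suppose that $g_d$ maximizes $J_d$ subject to $\|g-e_d\|\le\rho$, where $0<\rho\le1$. The slices in Lemma 2 satisfy $\|g-e_d\|^2\le4\eta_d$. So (6) holds for the constrained maximum in all but at most $4N/\rho^2$ coordinates. In each remaining coordinate it fails by at most a constant. Part (b) therefore holds with the bound $C(N/\rho^2+B)/D$.

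## C Trust-Region Slices

### C.1 Proof of Theorem 2

Let $F_d(\xi)=\mathbb E_q[(s_d(x)+i\xi_d)e^{i\xi^Tx}]$. This is the Fourier transform of the distribution $s_dq-\partial_dq$. It is real analytic, by the exponential moment and the linear growth of $s$. The Fourier representation of $k$ gives
$$J_d(g)=\mathbb E_{\omega\sim\mathcal N(0,h^{-2})}|F_d(\omega g)|^2 .$$
If $q=p$, every $F_d$ vanishes, and so does the discrepancy.

Conversely, $q$ has a density and finite second moments. So $M_d>0$, and $\mathcal T_d$ contains a neighbourhood of $e_d$ in the sphere. If $J_d$ vanishes there, then $F_d$ vanishes on an open cone and hence everywhere. Thus $\nabla q=sq$ weakly. This gives $\nabla(qe^V)=0$, so $q=p$. ∎

### C.2 Proof of Theorem 3

The proof follows a trimmed entropy of each coordinate, which must grow while the variance is small.

Let $U$ be a set containing half of the $N(N-1)$ ordered pairs, those with the largest gaps $|x_{id}-x_{jd}|$. Write $\mathbb E_U$ for the average over $U$, and put
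$$H_d=\mathbb E_U\log|x_{id}-x_{jd}|,\qquad\sigma_d=|y^d|,\qquad S_d=|\tilde s^d|.$$
The function $H_d$ is the maximum of such averages over all sets of this size. While $M_d>0$, it is locally absolutely continuous, and its derivative can be computed almost everywhere with $U$ held fixed.

**Step 1: a single slice.** Suppose that $\dot x^d=v^d(g)$ with $g\in\mathcal T_d$. Write $\phi=\phi_{d,g}$, $J=J_d(g)$ and $t_i=g^Tx_i$. For pairs in $U$, define $\rho_{ij}$ by
$$t_i-t_j=(1+\rho_{ij})(x_{id}-x_{jd}).$$
All gaps in $U$ are at least $M_d$, so the constraint in $\mathcal T_d$ gives $\mathbb E_U\rho_{ij}^2\le1/25$. The mean squared gap over all pairs is at least $M_d^2/2$, so the constraint also gives $|\tilde t|\le6\sigma_d/5$. Let $\phi'_{ij}$ be the mean of $\phi'$ on the segment between $t_i$ and $t_j$. Then, using (4),
$$\dot H_d=\mathbb E_U[\phi'_{ij}(1+\rho_{ij})]\ge-\frac{6\sqrt J}{5h}.\tag{7}$$

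Differentiate (3) and use $0\le1-(1-u^2)e^{-u^2/2}\le\frac32|u|$. For every $r\in\mathbb R$ this gives
$$|h^2\phi'(r)-a|\le\Big(|s^d|+\frac3{2h}\Big)R(r),\qquad R(r)^2=(r-\bar t)^2+|\tilde t|^2 .$$
By convexity, the mean of $R^2$ on a segment is at most its average at the endpoints. That average has mean $2|\tilde t|^2$ over all pairs, hence at most $4|\tilde t|^2$ over $U$. The identity in (7), Cauchy–Schwarz and $a\ge1/2$ now give
$$h^2\dot H_d\ge\frac12\cdot\frac45-\frac65\cdot2|\tilde t|\Big(|s^d|+\frac3{2h}\Big)\ge\frac25-3\sigma_d\Big(|s^d|+\frac3{2h}\Big).$$

Suppose that $|\tilde t|\le h$. In (3) evaluated at $\bar t$, the weights $e^{-u_j^2/2}$ have mean at least $1/2$. Hence $|\bar s^d|\le2(\sqrt J+S_d+1/h)$, and
$$h^2\dot H_d\ge\frac25-3\sigma_d\Big(2\sqrt J+3S_d+\frac4h\Big).\tag{8}$$
If instead $|\tilde t|>h$, then $\sigma_d>5h/6$, and (8) follows directly from (7).

**Step 2: averaging.** Put $j_d=h^{-2}+2\langle s^d,\dot x^d\rangle$. By Lemma 1, $j_d$ is at least the convex combination of the values $J_d(g)$ that corresponds to $\dot x^d$. By Jensen's inequality, the lower bounds (7) and (8) therefore hold along the flow with $j_d$ in place of $J$. Likewise $|\dot x_{id}|\le\sqrt{j_d}$. Since $\dot{\mathcal E}=-\sum_d\langle s^d,\dot x^d\rangle$,
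$$\sum_d\int_0^Tj_d\,dl\le DT/h^2+2\mathcal E_0 .$$
By (7), $H_d$ cannot reach $-\infty$ in finite time, so $M_d$ stays positive. The gaps grow at most linearly in $T$, so $H_d(T)\le O(\log T)$.

Writing variances as mean squared differences shows that $\sum_dS_d^2\le L^2\sum_d\sigma_d^2$. Let $\nu$ be the limit inferior in the theorem, which we may assume finite. Average (8) over $d$ and $[0,T]$, apply Cauchy–Schwarz, and let $T\to\infty$ along a sequence attaining $\nu$. We get
$$\frac25\le\frac{18\sqrt\nu}{h}+9L\nu .$$
If $\nu<\min\{h^2/10^4,1/(50L)\}$, the right side is below $0.36$, a contradiction. ∎

## D The Gaussian Limit

In this appendix, constants may depend on $N$ and $h_+$. They never depend on $D$, $\epsilon$ or the individual bandwidths.

Let $n=N-1$, and let $\mathbb R_0^N$ be the space of mean-zero columns. Define $Y:\mathbb R^D\to\mathbb R_0^N$ by $Ye_d=y^d$, and put
$$K=YY^*=\sum_dy^d\otimes y^d,\qquad Q=K^{-1}\ \text{ when it exists}.$$
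The particle covariance is $Y^*Y$, so $\mathrm{Var}=\operatorname{tr}K/D$. Moreover $P=Y^*QY$ and $\eta_d=\langle y^d,Qy^d\rangle$. If $K=I$, all distances between particles equal $\sqrt{2N}$. It thus suffices to prove that the particles converge, with mean tending to $0$ and $K\to I$.

### D.1 The optimal slice of a small coordinate

**Lemma 4.** *For each $R\ge1$ there is $\delta>0$ with the following property. Let $D>N$, $h\le h_+$, $\|Q\|\le R$, and*
$$\omega_d:=h|s^d|+\sqrt{\eta_d}\le\delta .$$
*Up to sign, the optimal slice is the only critical point of $J_d$ on the sphere with $h^2J_d\ge1-\delta$. With $r=\tilde s^d+Qy^d$, its velocity is*
$$v^d=\bar s^d\mathbf 1+(3I+h^2Q)^{-1}r+O(\omega_d|r|),$$
*where the implied constant may depend on $R$.*

*Proof.* Drop the index $d$ from the columns and from $\eta_d,\omega_d$. Put $\zeta=hs$, $\tau=Yg/h$ and $u_{ij}=\tau_i-\tau_j$. Expanding (1) gives
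$$h^2J_d(g)=\Psi(a,\tau):=\frac1{N^2}\sum_{i,j}\big[\zeta_i\zeta_j+a(\zeta_i-\zeta_j)u_{ij}+a^2(1-u_{ij}^2)\big]e^{-u_{ij}^2/2}.$$
The slice $g^0=(I-P)e_d/\sqrt{1-\eta}$ has $\tau=0$ and $\Psi\ge1-\eta$. So every optimal slice is a critical point with $\Psi\ge1-\delta$.

*Localization.* Let $g$ be any such critical point. The first two terms of $\Psi$ are $O(\delta)$, and $(1-u^2)e^{-u^2/2}\le1-\min(u^2,1)$. For small $\delta$ it follows that $a^2\ge1-C\delta$ and $|\tau|\le C\sqrt\delta$. Changing the sign of $g$ changes neither $J_d$ nor $v^d$, so we take $a>0$. Then $\partial_a\Psi>0$.

Rotating $(I-P)g$ within the range of $I-P$ leaves $\tau$ unchanged. Criticality therefore forces $(I-P)g$ to be a multiple of $g^0$. The multiple is positive because $a$ is close to $1$. Since $Pg=hY^*Q\tau$,
$$g=hY^*Q\tau+\sqrt{1-h^2\langle\tau,Q\tau\rangle}\;g^0,$$
$$a=\alpha(\tau):=\langle hQy,\tau\rangle+\sqrt{1-\eta}\,\sqrt{1-h^2\langle\tau,Q\tau\rangle}.$$
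These formulas define a unit vector for every small $\tau\in\mathbb R_0^N$. Hence our $\tau$ is a critical point of $F(\tau)=\Psi(\alpha(\tau),\tau)$.

*Expansion.* The function $F$ is jointly smooth in $\tau$ and in the parameters $(\zeta,hQy,\eta,h^2Q)$. The first three parameters are $O(\omega)$ and the last is bounded. When the first three vanish,
$$F(\tau)=(1-h^2\langle\tau,Q\tau\rangle)\big(1-3|\tau|^2+O(|\tau|^4)\big).$$
Together with direct differentiation at $\tau=0$, this gives
$$\nabla^2F(\tau)=-2(3I+h^2Q)+O(\omega+|\tau|),\qquad\nabla F(0)=2\sqrt{1-\eta}\;hr .$$
For small $\delta$, $F$ is strictly concave on $\{|\tau|\le C\sqrt\delta\}$, which proves uniqueness. The equation $\nabla F(\tau)=0$ first gives $|\tau|\le h|r|=O(\omega)$, and then
$$\tau/h=(3I+h^2Q)^{-1}r+O(\omega|r|).$$
By (3), $v^d=\bar s\mathbf 1+a\tau/h+O(|s||\tau|^2+|\tau|^3/h)$. Here $a=1+O(\omega^2)$, and the last error is $O(\omega^2|r|)$. ∎

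For the standard Gaussian, $s^d=-x^d$. Put
$$z=\|Q-I\|,\qquad W_d=(3I+h^2Q)^{-1}(Q-I),$$
where $h$ is the bandwidth of coordinate $d$. Under the hypotheses of Lemma 4,
$$x^{d,+}=(1-\epsilon)\bar x^d\mathbf 1+(I+\epsilon W_d)y^d+O(\epsilon\,\omega_d\,z\,|y^d|).\tag{9}$$

### D.2 Attraction to the simplex

**Proposition 1.** *There are $\epsilon_0\in(0,1]$ and $\kappa>0$ with the following property. Let $p=\mathcal N(0,I_D)$, $D>N$, $0<\epsilon\le\epsilon_0$ and $\Lambda\ge2$. Suppose that initially*
$$I\preceq K\preceq\Lambda I,\qquad\max_d|x^d|\le\Lambda^{-\kappa}.$$
*With optimal slices and bandwidths in $(0,h_+]$, the particles converge, their mean tends to $0$, and $K\to I$.*

*Proof.* Choose $R\ge n+1$ such that $q(q-1)/(3+h_+^2q)\ge n$ for all $q\ge(R-1)/n$. We then take $\epsilon_0$ small and $\kappa$ large. We show by induction that
$$\operatorname{tr}Q\le R,\qquad\|K\|\le4N\Lambda,\qquad\max_d|x^d|\le\Lambda^{-\kappa/2}.\tag{10}$$
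Under (10), the number $\xi=(4N\Lambda)^{3/2}\max_d\omega_d$ is as small as we wish for large $\kappa$, uniformly in $\Lambda\ge2$. In particular (9) applies. The constants below do not depend on $\kappa$ or $\Lambda$.

*One step.* Put $u^d=Q^{1/2}y^d$, so that $\sum_du^d\otimes u^d=I$. Each $W_d$ commutes with $Q$. By (9),
$$Q^{1/2}K^+Q^{1/2}=I+\epsilon(M+M'),$$
$$M=\sum_d\big(W_du^d\otimes u^d+u^d\otimes W_du^d+\epsilon\,W_du^d\otimes W_du^d\big),$$
with $\|M\|\le Cz$ and $\|M'\|\le C\xi z/\Lambda$. In an orthonormal eigenbasis of $K$, with eigenvalues $\lambda_j=1/q_j$, the diagonal entries of $M$ are
$$M_{jj}=\gamma_j(q_j-1),\qquad(3+h_+^2q_j)^{-1}\le\gamma_j\le1,$$
provided that $\epsilon\|W_d\|\le1$ for all $d$.

*Decay.* Let $\Phi=\operatorname{tr}K-\log\det K-n$ and $S=\sum_j(\lambda_j-1)^2/\lambda_j$. Then $S\ge\Phi$ and $S\ge z^2/R$. Expanding the logarithm and using $\|K-I\|\le\|K\|z$, we obtain
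$$\Phi^+-\Phi\le\epsilon\operatorname{tr}\big((K-I)(M+M')\big)+C\epsilon^2z^2\le-c\epsilon S+C\epsilon(\xi+\epsilon)z^2\le-c'\epsilon\,\Phi .$$
Thus $\Phi_l\le n\Lambda e^{-c'\epsilon l}$. Since $\|K\|\le2\Phi+2$, the second bound in (10) persists.

*The first bound.* Expanding the inverse gives
$$\operatorname{tr}Q^+\le\operatorname{tr}Q-\epsilon\sum_j\gamma_jq_j(q_j-1)+C\epsilon(\xi+\epsilon).$$
Every summand is at least $-1/4$. If $\operatorname{tr}Q\ge R-1$, one summand is at least $n$, so the trace decreases. Otherwise it increases by at most $C\epsilon\le1$.

*The third bound.* For eigenvalues $\lambda_j\ge1/R$ we have $z^2\le C\Phi$. Hence $z_l\le\min\{R,C\sqrt\Lambda\,e^{-c'\epsilon l/2}\}$, and $\sum_l\epsilon z_l\le C\log\Lambda$. By (9), $|x^{d,+}|\le(1+C\epsilon z)|x^d|$. So $|x^d|$ never exceeds $\Lambda^{C-\kappa}\le\Lambda^{-\kappa/2}$, which closes the induction.

Finally, $z_l\to0$ geometrically, so $K\to I$. By (9), each $y^d$ converges and each $\bar x^d$ tends to $0$. ∎

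**Remark 2 (Local ascent).** Fix the bandwidth, and let $\kappa$ also depend on it. Under (10), $h^2J_d(e_d)=\Psi(1,y^d/h)\ge1-\delta$. By Lemma 4, any ascent method that starts at $e_d$ and converges to a critical point returns an optimal slice. Proposition 1 therefore holds for slices trained in this way.

### D.3 Proof of Theorem 4

We show that the particles reach the region described in Proposition 1. Put $\theta=1-\epsilon/3$. Constants may now also depend on $\mu$ and $\sigma$, and $o(1)$ refers to $D\to\infty$.

**Step 1: every column contracts.** Take $\delta$ from Lemma 4 with $R=1$. We have $W_d=-I/3+O(\|Q\|)$. So if $\|Q\|\le1$ and $\omega_d\le\delta$, then (9) becomes
$$x^{d,+}=(1-\epsilon)\bar x^d\mathbf 1+\theta y^d+O\big(\epsilon(\omega_d+\|Q\|)|y^d|\big).\tag{11}$$
Hence there is $\delta_1>0$ such that $|x^{d,+}|\le(1-\epsilon/4)|x^d|$ whenever $h|x^d|$, $\sqrt{\eta_d}$ and $\|Q\|$ are all at most $\delta_1$.

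Suppose instead that $h|x^d|>\delta_1$. For this target every coordinate is good, so Lemmas 1 and 3 give
$$|x^{d,+}|^2\le|x^d|^2-\epsilon\Delta_d\le\big(1-\epsilon(c-8\eta_d/\delta_1^2)\big)|x^d|^2 .$$
Combining the two cases, there is $c_1>0$ such that
$$\eta_d\le c_1\ \text{ and }\ \|Q\|\le c_1\quad\Longrightarrow\quad|x^{d,+}|\le(1-c_1\epsilon)|x^d|.\tag{12}$$

**Step 2: the particles stay affinely independent.** Fix an orthonormal basis $f_1,\dots,f_n$ of $\mathbb R_0^N$ and a small constant $\rho\in(0,1/2]$. Let
$$I_k=\{d:\ |x_0^d-\rho f_k/2|\le\rho^2\}.$$
The initial columns are independent Gaussian vectors with a common positive density. So for some constant $\pi_0>0$, with probability tending to one,
$$\max_d|x_0^d|\le C\sqrt{\log D},\qquad\#I_k\ge\pi_0D\ \text{ for all }k.$$
The rest of the proof is deterministic on this event.

Let $l_*$ be the last step with $D\theta^{2l}\ge\log^2D$. We claim that
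$$K_l\succeq c_2D\theta^{2l}I\quad(l\le l_*),\qquad c_2=\pi_0\rho^2/(16n).\tag{13}$$
Assume this at all steps $j<l$. Then $\|Q_j\|\le1/(c_2\log^2D)$ and $\sum_{j<l}\epsilon\|Q_j\|=o(1)$. Since $\eta_d\le\|Q\||x^d|^2$, (12) applies successively to every column at all these steps.

For $d\in I_k$ we have $|x_0^d|\le\rho$. Thus $\omega_d\le(h_++1)|x^d_j|\le\delta$ for small $\rho$, and $\sum_{j<l}\epsilon|x_j^d|\le\rho/c_1$. The relative errors in the centred part of (11) therefore sum to $O(\rho)+o(1)$. It follows that
$$\theta^{-l}y_l^d=\rho f_k/2+O(\rho^2)+o(1),$$
with an implied constant independent of $\rho$.

Every unit vector $f\in\mathbb R_0^N$ has $|\langle f,f_k\rangle|\ge n^{-1/2}$ for some $k$. For small $\rho$ and large $D$, each $d\in I_k$ then satisfies $|\langle f,y_l^d\rangle|\ge\theta^l\rho/(4\sqrt n)$. Summing the squares over $I_k$ proves (13) at step $l$. The same argument covers $l=0$.

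**Step 3: all columns become small.** By (12), every column has norm at most $\rho$ from some step $l_0$ on, where $\epsilon l_0=O(\log\log D)$. For large $D$ we have $l_0\le l_*$, since $\epsilon l_*\asymp\log D$. Between these steps (11) applies, and its relative errors have a bounded sum. Therefore
$$\max_d|x_{l_*}^d|\le C\theta^{\,l_*-l_0}\le(\log D)^CD^{-1/2}.$$
With (13), this gives $I\preceq K_{l_*}\preceq\Lambda I$ for $\Lambda=(\log D)^{2C}$. For large $D$ we also have $\max_d|x_{l_*}^d|\le\Lambda^{-\kappa}$. Proposition 1 applies from step $l_*$ and completes the proof. ∎
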